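\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hmu}{\widehat\mu_{N,m}}
\newcommand{\tmu}{\widetilde\mu_N}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A sharp threshold for Gaussian deviations of the multivariate Hodges--Lehmann estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multivariate Hodges--Lehmann estimator is Tukey's median of the means of all $m$-point subsets of a sample of size $N$ in $\R^d$. We find the confidence level at which it stops behaving like the mean of a Gaussian sample. Suppose that the one-dimensional marginals have equivalent $L_q$ and $L_2$ norms for some $q>2$, and that $m$ and $N/m$ are large. Put $t_*=b_d\,(q/2-1)(N/m)\log m$, where $b_1=\log2$ and $b_d=\log(3/2)$ for $d\ge2$. If $d+t\le(1-\eps)t_*$, then with probability at least $1-2e^{-t}$ the Mahalanobis error is at most $(1+o(1))(\sqrt{d/N}+\sqrt{2t/N})$, plus a bias of order $m^{-(\min(q,3)-1)/2}$. No symmetry is required. If $d=o(N/m)$ and $t=(1+\eps)t_*$, the error can exceed this bound by a power of $m$.

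Under the same moment assumption, intersecting depth regions of several orders gives one affine equivariant estimator that satisfies the Gaussian bound with factor $1+o(1)$, and without a bias term, whenever $d+t=o(N)$. It depends on the constants in the moment assumption, but not on $t$ or on the covariance matrix.
\end{abstract}

\section{Introduction}

The mean of a Gaussian sample is the benchmark against which estimators for heavy-tailed data are measured. Let $X_1,\ldots,X_N$ be i.i.d.\ copies of a random vector $X\in\R^d$ with law $P$, mean $\mu$ and invertible covariance matrix $\Sigma$, and put $\|x\|_\Sigma=\|\Sigma^{-1/2}x\|$. If $P$ is Gaussian, the sample mean satisfies
\begin{equation}\label{eq:gauss}
\|\bar X_N-\mu\|_\Sigma\le r(t):=\sqrt{\frac dN}+\sqrt{\frac{2t}N}
\end{equation}
with probability at least $1-e^{-t}$. When $d=1$ and the tails of $P$ decay like $|x|^{-q}$ with $q>2$, this remains true to first order only up to $t=(q/2-1)\log N$ \citep{nagaev}. Estimators that keep such bounds for much larger $t$ have been studied extensively \citep{catoni,dllo,lm}.

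This paper concerns an estimator built from a U-process of growing order. For a set $J\subset\{1,\ldots,N\}$ of cardinality $m$, let $\bar X_J=\frac1m\sum_{j\in J}X_j$, and define
\[
F_m(x,u)=\frac1{\binom Nm}\sum_{|J|=m}I\{\dotp{\bar X_J-x}{u}\ge0\},\qquad
D_m(x)=\inf_{\|u\|=1}F_m(x,u).
\]
Thus $D_m$ is the half-space depth \citep{tukey} with respect to the subsample means. The \emph{multivariate Hodges--Lehmann estimator} $\hmu$ is any measurably chosen maximizer of $D_m$. The case $d=1$, $m=2$ goes back to \citet{hl}. We ask: \emph{up to which $t$ does $\hmu$ obey \eqref{eq:gauss}, with the same constants?} We assume that
\begin{enumerate}
\item[(a)] $m$ and $N/m$ are large, and
\item[(b)] for some $q>2$ and $L\ge1$, the law $P$ belongs to the class $\mathcal P_{q,L}$ defined by
\[
\E|\dotp{X-\mu}{u}|^q\le L^q\dotp{\Sigma u}{u}^{q/2}\quad\text{for all }u\in\R^d.
\]
\end{enumerate}

For $d=1$, \citet{minskerA} obtained the sharp constant in a range of $t$ below $N/m$, for sufficiently smooth laws with more than $(3+\sqrt5)/2$ moments. A variant needing weaker assumptions appears in \citet{minskerB}. The multivariate estimator was introduced by \citet{my}, whose paper is our starting point. They proved \eqref{eq:gauss} with an extra factor $2+o(1)$ for elliptically symmetric laws with more than four moments, under conditions that include $\max(d,t)\le cN/m^2$. They asked whether the factor $1+o(1)$ is attainable throughout a range $1\le t\le N^\alpha$, and whether symmetry can be dropped. The general inequalities for bounded U-statistics of \citet{hoeffding} and \citet{rs} are informative only for $t$ up to order $N/m$.

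For other estimators, sharp constants are known when one of the two terms in $r(t)$ dominates. \citet{catoni} and \citet{lvA} treat $d=1$, and \citet{lvB} treat effective dimension much larger than $t^2$. For $t\gg d$, \citet{ghp} improved the earlier constants, and \citet{rubtsov} reports the constant one. These results need only a finite covariance, but they measure the error in the Euclidean norm and their estimators depend on $t$. \citet{dl} obtained bounds in $\|\cdot\|_\Sigma$ with unspecified constants. For $d=1$ and bounded kurtosis, \citet{dllo} gave one estimator with the sharp constant for all $t=o(N^{2/3})$.

\subsection{Preview of the main results}

The answer to our question is the threshold
\begin{equation}\label{eq:tstar}
t_*=b_d\Big(\frac q2-1\Big)\frac Nm\log m,\qquad
b_d=\begin{cases}\log2,&d=1,\\ \log(3/2),&d\ge2.\end{cases}
\end{equation}
Under assumptions (a) and (b), Theorem \ref{thm:upper} shows that for $d+t\le(1-\eps)t_*$,
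\[
\|\hmu-\mu\|_\Sigma\le(1+o(1))\,r(t)+O\big(m^{-(\min(q,3)-1)/2}\big)
\]
with probability at least $1-2e^{-t}$. The last term is a bias, and it is negligible when $t$ is of order $t_*$. Theorem \ref{thm:lower} shows that if $d=o(N/m)$ and $t=(1+\eps)t_*$, the error can be as large as $m^\gamma r(t)$ for some $\gamma>0$. In fixed dimension the same transition occurs for the multivariate $t$-distribution with $q$ degrees of freedom. Theorem \ref{thm:multi} then combines several orders $m$ into one estimator that has factor $1+o(1)$ on $\mathcal P_{q,L}$ whenever $d+t=o(N)$.

The constant in \eqref{eq:tstar} can be read as follows. An observation disturbs a subsample mean appreciably only if its size is of order $\sqrt m$. The logarithm of the probability of seeing $\lambda N/m$ such observations is, at worst, about $-\lambda(q/2-1)(N/m)\log m$. They enter a fraction $1-e^{-\lambda}$ of the subsets. At a symmetric law, Tukey's median withstands a contaminated fraction $1/2$ on the line and $1/3$ in higher dimension \citep{dg}. Equating the fractions gives $\lambda=b_d$. The main task is to show that no more likely event changes even the leading constant in \eqref{eq:gauss}.

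For this we condition on the sample and use the Berry--Esseen theorem for sampling without replacement. It shows that $F_m(\cdot,u)$ is a contaminated normal tail function, centered at a clipped mean of the projections $\dotp{X_i}{u}$. We then prove that these clipped means are uniformly close to a \emph{linear} function of $u$. This avoids the loss of a constant factor that usually comes with merging directional estimates, which is discussed by \citet{ghp}. Large observations are counted by a PAC-Bayesian argument with Gaussian perturbations, a technique we take from \citet{ls} and \citet{cg}.

Section \ref{sec:process} states the approximation of $F_m$, and section \ref{sec:stat} gives its consequences for estimation. The appendices contain the background results and all proofs.

\subsection{Notation}

The letters $c,C$ denote positive constants whose values may change from line to line. Unless stated otherwise, they depend only on $q$ and $L$. The letter $u$ denotes a unit vector, $\Phi$ is the standard normal distribution function, and $\KL$ is the Kullback--Leibler divergence. We write
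\[
s=d+t,\qquad a=\frac{\min(q,3)}2-1\in\Big(0,\frac12\Big].
\]
Half-space depth is affine invariant. In section \ref{sec:process} and in the proofs of all upper bounds we therefore assume that $P\in\mathcal P_{q,L}$ has $\mu=0$ and $\Sigma=I_d$.

\section{Deviation inequalities for the depth process}
\label{sec:process}

Given a level $y>0$, let $\psi_y(v)=\max(-y,\min(v,y))$ and
\[
G_y(u)=\frac1N\sum_{i=1}^N\psi_y(\dotp{X_i}{u}),\qquad
n_y(u)=\#\{i:|\dotp{X_i}{u}|>y\},\qquad n_y=\max_un_y(u).
\]
The distance from $G_y$ to the linear functions is
\[
\Lambda_y=\min_{z\in\R^d}\ \sup_u|G_y(u)-\dotp zu|,
\]
and $z_y$ denotes a minimizer. Let $p_y(u)=\binom{N-n_y(u)}m/\binom Nm$. This is the fraction of subsets that avoid all observations counted by $n_y(u)$.

\begin{theorem}\label{thm:process}
There exist $c,C>0$ with the following property. Let $t\ge1$, $m\le N/4$ and $1\le y\le\sqrt m$. Put $\eta=y^{-q}+s/N$ and assume that $\sqrt m\,y\eta\le c$. Then there is an event $\mathcal E$ of probability at least $1-e^{-t}/3$ on which
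\[
n_y\le CN\eta,\qquad \Lambda_y\le Cy\eta,
\]
and on which, for every $u$, there is $\sigma_u\in[c,C]$ such that for all $x\in\R^d$
\begin{equation}\label{eq:process}
-\Delta\le F_m(x,u)-p_y(u)\,\Phi\Big(\frac{\sqrt m\dotp{z_y-x}{u}}{\sigma_u}\Big)\le1-p_y(u)+\Delta,
\end{equation}
where $\Delta=C(m^{-a}+\sqrt m\,y\eta)$. Moreover,
\begin{equation}\label{eq:center}
\Prob\big(\mathcal E\cap\{\|z_y\|>r(t)+Cy\eta\}\big)\le e^{-t}.
\end{equation}
\end{theorem}

The essential feature of \eqref{eq:process} is that the same center $z_y$ serves all directions. Put $p=\min_up_y(u)$ and $w=\sqrt m\|x-z_y\|$. Using the left inequality for every $u$, and the right one for $u$ pointing along $x-z_y$, we obtain
\begin{equation}\label{eq:depth}
p\,\Phi(-w/c)-\Delta\le D_m(x)\le1-p\,\Phi(w/C)+\Delta.
\end{equation}
Also, when $m+n_y<N$, the identity $p=\prod_{i=0}^{m-1}\big(1-\frac{n_y}{N-i}\big)$ and a union bound give
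\begin{equation}\label{eq:p}
p\ge\exp\Big(-\frac{mn_y}{N-m-n_y}\Big),\qquad 1-p\le\frac{mn_y}N.
\end{equation}
The estimate $n_y\le CN\eta$ is enough when $s\ll N/m$. To reach $t_*$ we need one with a sharp constant.

\begin{lemma}\label{lem:count}
Let $y,\lambda,t>0$ and $0<\delta\le1/2$. With probability at least $1-e^{-t}$,
\[
n_y\le\frac{t+d/2+Ce^\lambda N(\delta y)^{-q}}{(1-\delta)\lambda}.
\]
\end{lemma}

\section{Statistical applications: the Gaussian range of the Hodges--Lehmann estimator}
\label{sec:stat}

We first consider confidence levels below the threshold \eqref{eq:tstar}.

\begin{theorem}\label{thm:upper}
Let $q>2$, $L\ge1$ and $0<\eps<1$. There exists $C=C(q,L,\eps)$ such that the following holds. If $P\in\mathcal P_{q,L}$, $C\le m\le N/C$, $t\ge1$ and $d+t\le(1-\eps)t_*$, then with probability at least $1-2e^{-t}$,
\[
\|\hmu-\mu\|_\Sigma\le\Big(1+\frac C{\sqrt{\log m}}\Big)\bigg(\sqrt{\frac dN}+\sqrt{\frac{2t}N}\bigg)+Cm^{-1/2-a}.
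\]
\end{theorem}

Just above the threshold the bound fails, even for a fixed distribution.

\begin{theorem}\label{thm:lower}
Fix $q>2$, and suppose that $m\to\infty$ and $dm/N\to0$ as $N\to\infty$. Let $P$ be one of the following laws.
\begin{enumerate}
\item[\textbf{(a)}] The coordinates of $X$ are independent, and all but the first are standard normal. The first has a fixed symmetric law with unit variance, finite $q$-th moment, and density $|x|^{-q-1+o(1)}$ as $|x|\to\infty$.
\item[\textbf{(b)}] The dimension $d$ is fixed, and $P$ is the centered multivariate $t$-distribution with $q$ degrees of freedom and covariance $I_d$.
\end{enumerate}
For every $\eps>0$ there exists $\gamma>0$ such that, for $t=(1+\eps)t_*$ and all large $N$,
\[
\Prob\big(\|\hmu-\mu\|_\Sigma\ge m^\gamma r(t)\big)>2e^{-t}.
\]
\end{theorem}

\noindent We add three observations.
\begin{enumerate}
\item[(i)] The laws in (a) belong to $\mathcal P_{q,L}$ with $L$ independent of $d$. The law in (b) belongs to some $\mathcal P_{q',L'}$ for every $q'\in(2,q)$, and $t_*$ is continuous in $q$. In both cases, Theorem \ref{thm:upper} gives the error $(1+o(1))\sqrt{2t/N}$ at $t=(1-\eps)t_*$. The constant in \eqref{eq:tstar} is therefore exact.
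\item[(ii)] The bias is negligible when $d+t\gg Nm^{-1-2a}$. For $q\ge3$, the single order $m=\lceil\sqrt N\log N\rceil$ gives the factor $1+o(1)$ for all $t\ge1$ with $d+t\le c\sqrt N$. For any $q>2$, the order $\lceil N^{1/(1+2a)}\log N\rceil$ does so for $d+t\le cN^{2a/(1+2a)}$. On $\mathcal P_{q,L}$, this answers both questions of \citet{my} recalled in the introduction.
\item[(iii)] In Theorem \ref{thm:upper} the dimension may exceed $N/m$, the number of disjoint blocks available to the median of means.
\end{enumerate}

The next result shows that neither the bias term nor the condition $q>2$ can be removed.

\begin{proposition}\label{prop:limits}
Let $d=1$, $m\to\infty$ and $N/m\to\infty$.
\begin{enumerate}
\item[\textbf{(a)}] Let $q>2$ and $Nm^{-1-2a}\to\infty$. There exist $L$ and $c>0$, depending only on $q$, and laws $P_N\in\mathcal P_{q,L}$ under which $\|\hmu-\mu\|_\Sigma\ge cm^{-1/2-a}$ with probability tending to one.
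\item[\textbf{(b)}] For any sequence $t=t(N)\ge1$ and all large $N$, there is a two-point law under which $\Prob(\|\hmu-\mu\|_\Sigma>2r(t))>e^{-t}$.
\end{enumerate}
\end{proposition}

Each order is thus limited on one side by its bias and on the other by $t_*$. To cover a wider range, we adapt the method by which \citet{dllo} merge confidence intervals. Fix an integer $m_0\ge8$, let $m_k=2^km_0$, and consider the depth regions
\[
R_m=\Big\{x\in\R^d:\ D_m(x)\ge\frac12-\frac1{\log m}\Big\}.
\]
Let $k$ be the largest index such that $m_k\le N$ and $R_{m_0}\cap\cdots\cap R_{m_k}\ne\emptyset$. Define $\tmu$ as the barycenter of this compact convex set, taken in its affine hull. If there is no such $k$, put $\tmu=\bar X_N$. The estimator is affine equivariant, and $m_0$ is its only parameter.

\begin{theorem}\label{thm:multi}
Let $q>2$ and $L\ge1$. There exists $C=C(q,L)$ such that the following holds. If $P\in\mathcal P_{q,L}$, $m_0\ge C$, $t\ge1$ and $d+t\le N/(Cm_0\log m_0)$, then with probability at least $1-2e^{-t}$,
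\[
\|\tmu-\mu\|_\Sigma\le\bigg(1+\frac C{\sqrt{\log(N/(d+t))}}\bigg)\bigg(\sqrt{\frac dN}+\sqrt{\frac{2t}N}\bigg).
\]
\end{theorem}

When $q$ and $L$ are known, a constant $m_0$ covers the whole range $d+t=o(N)$. Otherwise one can let $m_0$ grow with $N$ arbitrarily slowly, which shortens the range accordingly.

\begin{remark}
No estimator has factor $1+o(1)$ on $\mathcal P_{q,2}$ when $d=1$ and $t=\gamma N$ with fixed $\gamma\in(0,1/5]$. Indeed, the laws on $\{-1,1\}$ with means $\pm\varrho$ have variance $1-\varrho^2$ and lie in $\mathcal P_{q,2}$ if $\varrho\le3/5$. For even $N$, the two laws of the sample coincide on the event $\{\bar X_N=0\}$, whose probability is at least $(1-\varrho^2)^{N/2}/(N+1)$. Under one of them, any estimator has standardized error at least $\varrho/\sqrt{1-\varrho^2}$ with at least half of this probability. Take $1-\varrho^2$ slightly above $e^{-2\gamma}$. The error is then close to $\sqrt{e^{2\gamma}-1}$, which exceeds $\sqrt{2\gamma}$.
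\end{remark}

\section{Conclusion and discussion}

Under an $L_q$--$L_2$ moment assumption with $q>2$, the Hodges--Lehmann estimator of large order has Gaussian deviations, apart from its bias, until the confidence level allows enough outliers to break Tukey's median. This happens at $t_*$, a factor of order $\log m$ beyond $N/m$. Combining orders removes both the bias and the threshold in the range $d+t=o(N)$.

Some questions are left open. We have not determined the exact size of the error above $t_*$, or the exact worst-case constant under finite variance. Our lower bound on the bias is stated for $d=1$ and is sharp only up to a constant. The orders in observation (ii) are larger than those considered by \citet{my}, so we do not settle their conjecture on the constant one for symmetric laws when $m\le c\sqrt{N/(d+t)}$. Finally, we have not addressed the computation of the estimators.

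\appendix

\section{Technical background}

\subsection{Concentration and normal approximation}

\begin{lemma}[\citealp{bousquet}]\label{lem:bousquet}
Let $\mathcal F$ be a countable class of functions with $\E f(X)=0$, $\E f^2(X)\le v$ and $|f|\le U$. Let $Z=\sup_{f\in\mathcal F}\frac1N\sum_if(X_i)$. With probability at least $1-e^{-t}$,
\[
Z\le\E Z+\sqrt{\frac{2t(v+2U\E Z)}N}+\frac{Ut}{3N}.
\]
\end{lemma}
In each application below, continuity allows us to pass to a countable subclass.

\begin{lemma}[\citealp{hoglund}]\label{lem:hoglund}
Let $x_1,\ldots,x_n\in\R$ have average $g$, and put $v^2=\frac1n\sum_i(x_i-g)^2>0$ and $\tau=\frac1n\sum_i|x_i-g|^3$. Let $J$ be a uniformly random subset of $\{1,\ldots,n\}$ of size $m\le n/2$. The Kolmogorov distance between the law of $m^{-1/2}\sum_{i\in J}(x_i-g)$ and $\mathcal N(0,v^2(1-m/n))$ is at most $C\tau/(v^3\sqrt m)$, where $C$ is an absolute constant.
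\end{lemma}

The lower bounds use two more standard facts. First, for a sample from any law on $\R^d$,
\begin{equation}\label{eq:vc}
\E\sup_{x,u}|F_m(x,u)-\E F_m(x,u)|\le C\sqrt{dm/N}
\end{equation}
with an absolute constant $C$. Indeed, $F_m$ is an average over permutations of empirical half-space frequencies of $\lfloor N/m\rfloor$ independent block means \citep{hoeffding}. Jensen's inequality and the usual bound for VC classes \citep[Chapter 13]{blm} then give \eqref{eq:vc}. Second, the data processing inequality implies that for any laws $P,Q$ and any event $A$ with $Q^N(A)>0$,
\begin{equation}\label{eq:change}
\log\frac1{P^N(A)}\le\frac{N\,\KL(Q\|P)+\log2}{Q^N(A)}.
\end{equation}

\subsection{Gaussian perturbations}

For $0<\beta\le d$, let $\rho_0=\mathcal N(0,\beta^{-1}I_d)$ and $\rho_u=\mathcal N(u,\beta^{-1}I_d)$.

\begin{lemma}\label{lem:pac}
Let $k\in[2,q]$ and $y,\lambda>0$. Let $f:\R\to[0,1]$ be measurable with $f(v)\le(|v|/y)^k$. There is a random variable $\Xi>0$ with $\E\Xi\le1$ such that, for all $u$,
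\[
\lambda\sum_{i=1}^N\int f(\dotp{X_i}{\theta})\,\rho_u(d\theta)\le Ce^\lambda N\Big(\frac d\beta\Big)^{k/2}y^{-k}+\frac\beta2+\log\Xi.
\]
In particular, $\E\log\Xi\le0$ and $\Prob(\log\Xi>t)\le e^{-t}$. If $f$ is even and nondecreasing on $[0,\infty)$, the left side is at least $\frac\lambda2\sum_if(\dotp{X_i}{u})$.
\end{lemma}

\begin{proof}
Put $H(\theta)=\lambda\sum_if(\dotp{X_i}{\theta})-N(e^\lambda-1)\E f(\dotp X\theta)$ and $\Xi=\int e^Hd\rho_0$. Since $e^{\lambda f}\le1+(e^\lambda-1)f$, we have $\E\Xi\le1$. The variational formula for relative entropy gives
\[
\int H\,d\rho_u\le\KL(\rho_u\|\rho_0)+\log\Xi=\frac\beta2+\log\Xi.
\]
Moreover, $\E f(\dotp X\theta)\le(L\|\theta\|/y)^k$ and $\int\|\theta\|^k\rho_u(d\theta)\le C(d/\beta)^{k/2}$. This proves the inequality. Under $\rho_u$, the variable $\dotp{X_i}{\theta}$ is symmetric about $\dotp{X_i}{u}$. Its absolute value is therefore at least $|\dotp{X_i}{u}|$ with probability at least $1/2$, which proves the last claim.
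\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{thm:process}}

Write $Y_i=\dotp{X_i}{u}$, $Y=\dotp Xu$ and $\psi=\psi_y$. Since $1\le y\le\sqrt m$, the assumption gives $\eta\le y\eta\le y^2\eta\le c$.

\medskip\noindent\emph{Step 1: clipped moments.}
Apply Lemma \ref{lem:pac} with $\lambda=1$ and $\beta=d$ to the functions $I\{|v|>y\}$, $|\psi(v)/y|^2$ and $|\psi(v)/y|^3$, taking $k=q$, $2$ and $\min(q,3)$ respectively. With probability at least $1-e^{-t}$ each, the following bounds hold for all $u$:
\begin{equation}\label{eq:moments}
\begin{gathered}
n_y(u)\le CN\eta,\qquad \frac1N\sum_i\psi^2(Y_i)\le C(1+y^2\eta),\\
\frac1N\sum_i|\psi(Y_i)|^3\le C(y^{1-2a}+y^3\eta).
\end{gathered}
\end{equation}

\noindent\emph{Step 2: the part removed by clipping.}
Let $\omega=2q/(q+2)$. Then $\omega>1$ because $q>2$, and $q-q\omega/2=\omega$. For $v\ge y$, apply Lemma \ref{lem:pac} to the function $I\{|\cdot|>v\}$ with $\lambda=1$, $k=q$ and $\beta=d(y/v)^\omega$. Taking expectations, we get
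\[
\E n_v\le CN(v/y)^{q\omega/2}v^{-q}+d(y/v)^\omega\le CN\eta\,(y/v)^\omega.
\]
Consequently,
\[
\E\sup_u\frac1N\sum_i(|Y_i|-y)_+\le\frac1N\int_y^\infty\E n_v\,dv\le Cy\eta.
\]
We also have $|\E G_y(u)|\le\E(|Y|-y)_+\le L^qy^{1-q}\le Cy\eta$. The centered process $G^0=G_y-\E G_y$ therefore satisfies
\begin{equation}\label{eq:mean}
\E\sup_u|G^0(u)-\dotp{\bar X_N}{u}|\le Cy\eta.
\end{equation}

\noindent\emph{Step 3: clipped means.}
We show that each of the following holds with probability at least $1-e^{-t}$:
\begin{align}
\sup_u|G_y(u)|&\le r(t)+Cy\eta,\label{eq:sup}\\
\Lambda_y&\le Cy\eta,\label{eq:lin}\\
\inf_u\frac1N\sum_i|\psi(Y_i)|&\ge L^{-q/(q-2)}-C(\sqrt\eta+y\eta).\label{eq:spread}
\end{align}
In the first two bounds we may replace $G_y$ by $G^0$, at a cost of $Cy\eta$.

For \eqref{eq:sup}, note that $G^0$ is odd, and let $Z=\sup_uG^0(u)$. By \eqref{eq:mean}, $\E Z\le\sqrt{d/N}+Cy\eta$. Apply Lemma \ref{lem:bousquet} with $v=1$ and $U=2y$. Since $t/N\le\eta$ and $d/N\le\eta$,
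\[
\sqrt{\frac{2t(1+4y\E Z)}N}\le\sqrt{\frac{2t}N}\Big(1+2y\sqrt{\frac dN}\Big)+Cy\eta\le\sqrt{\frac{2t}N}+Cy\eta,
\]
and \eqref{eq:sup} follows.

For \eqref{eq:lin}, let $Z$ be the uniform distance from $G^0$ to the linear functions. Then $\E Z\le Cy\eta$ by \eqref{eq:mean}. By the Hahn--Banach theorem, $Z=\sup_\nu\int G^0d\nu$, where $\nu$ ranges over the signed measures on the sphere with total variation at most one and $\int u\,\nu(du)=0$. Thus $Z$ is the supremum of the centered empirical process indexed by the functions
\[
f_\nu(x)=\int\psi(\dotp xu)\,\nu(du)=\int\big(\psi(\dotp xu)-\dotp xu\big)\,\nu(du).
\]
The first expression gives $|f_\nu|\le y$. The second gives
\[
\E f_\nu^2(X)\le\sup_u\E(|Y|-y)_+^2\le L^qy^{2-q}\le Cy^2\eta.
\]
Lemma \ref{lem:bousquet} with $v=Cy^2\eta$ and $U=2y$ now yields \eqref{eq:lin}.

For \eqref{eq:spread}, H\"older's inequality gives $\E|Y|\ge L^{-q/(q-2)}$, so that $\E|\psi(Y)|\ge L^{-q/(q-2)}-Cy\eta$. Let $Z=\sup_u\big(\E|\psi(Y)|-\frac1N\sum_i|\psi(Y_i)|\big)$. The function $|\psi|$ is $1$-Lipschitz and vanishes at zero, so symmetrization and contraction give $\E Z\le4\sqrt{d/N}$. Lemma \ref{lem:bousquet} with $v=1$ and $U=y$ gives $Z\le C(\sqrt\eta+y\eta)$ with the required probability.

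Let $\mathcal E$ be the event on which the six bounds in \eqref{eq:moments} and \eqref{eq:sup}--\eqref{eq:spread} hold with $t+3$ in place of $t$. This change multiplies $\eta$ by at most $3$, and $\Prob(\mathcal E^c)\le6e^{-t-3}\le e^{-t}/3$. Since $\|z_y\|\le\sup_u|G_y(u)|+\Lambda_y$, inequality \eqref{eq:center} follows from \eqref{eq:sup} at the original level $t$.

\medskip\noindent\emph{Step 4: normal approximation.}
We work on $\mathcal E$ and take the constant in the assumption small enough. Fix $u$ and let $I_u=\{i:|Y_i|\le y\}$. Then $|I_u|\ge N/2\ge2m$. Let $g$, $v^2$ and $\tau$ be the quantities of Lemma \ref{lem:hoglund} for the numbers $Y_i$, $i\in I_u$. Since $|\psi|\le y$, we have $|g-G_y(u)|\le4yn_y/N$. Hence
\[
|g-\dotp{z_y}{u}|\le Cy\eta,\qquad|g|\le C(\sqrt\eta+y\eta).
\]
By \eqref{eq:moments}, $v\le C$ and $\tau\le C(y^{1-2a}+y^3\eta)$. By \eqref{eq:spread},
\[
v\ge\frac1{|I_u|}\sum_{i\in I_u}|Y_i-g|\ge\frac1N\sum_{i=1}^N|\psi(Y_i)|-\frac{yn_y}N-|g|\ge\frac12L^{-q/(q-2)}.
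\]
Put $\sigma_u^2=v^2(1-m/|I_u|)$, and let $J$ be uniform among the $m$-subsets of $I_u$. By Lemma \ref{lem:hoglund}, the Kolmogorov distance between the law of $\sqrt m\dotp{\bar X_J-z_y}{u}$ and $\mathcal N(0,\sigma_u^2)$ is at most
\[
\frac{C(y^{1-2a}+y^3\eta)}{\sqrt m}+C\sqrt m\,|g-\dotp{z_y}{u}|\le C(m^{-a}+\sqrt m\,y\eta),
\]
where we used $y\le\sqrt m$. The subsets of $I_u$ make up a fraction $p_y(u)$ of all $m$-subsets. The remaining subsets contribute between $0$ and $1-p_y(u)$ to $F_m(x,u)$. This proves \eqref{eq:process}.\qed

\subsection{Proof of Lemma \ref{lem:count}}

Apply Lemma \ref{lem:pac} with $\beta=d$, $k=q$ and $f(v)=I\{|v|>\delta y\}$. Suppose that $|\dotp{X_i}{u}|>y$. Under $\rho_u$, the variable $\dotp{X_i}{\theta}$ is normal, and its mean is at distance at least $y/2$ from $[-\delta y,\delta y]$. Whatever its variance, its density on this interval is at most $2/(y\sqrt{2\pi e})\le1/(2y)$. Hence $\int f(\dotp{X_i}{\theta})\rho_u(d\theta)\ge1-\delta$. The left side in Lemma \ref{lem:pac} is therefore at least $(1-\delta)\lambda n_y(u)$, and the claim follows.\qed

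\subsection{Proof of Theorem \ref{thm:upper}}

In this proof constants may also depend on $\eps$, and $m$ and $N/m$ are as large as needed. Put $\kappa=ms/N$, so that $\kappa\le(1-\eps)b_d(q/2-1)\log m$.

Suppose that \eqref{eq:depth} holds for some $y$, and let $w=\sqrt m\|\hmu-z_y\|$. In every dimension, $D_m(\hmu)\ge D_m(z_y)\ge p/2-\Delta$. For $d=1$ we also have $D_m(\hmu)\ge1/2$. Comparing these bounds with the right side of \eqref{eq:depth} gives
\[
\Phi(w/C)-\frac12\le
\begin{cases}
(1-p+2\Delta)/(2p),&d=1,\\
(1-p+2\Delta)/p,&d\ge2.
\end{cases}
\]
In both cases the right side decreases in $p$, and it equals $1/2$ at $p=e^{-b_d}$, $\Delta=0$. Assume that
\begin{equation}\label{eq:clean}
p\ge e^{-(1-\eps/4)b_d}
\end{equation}
and that $\Delta$ is small in terms of $\eps$. Then $\Phi(w/C)$ is bounded away from one, and so $w\le C(1-p+\Delta)$. If in addition $\|z_y\|\le r(t)+Cy\eta$, then \eqref{eq:p} gives
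\begin{equation}\label{eq:master}
\|\hmu\|\le r(t)+\frac C{\sqrt m}\Big(\frac{mn_y}N+m^{-a}+\sqrt m\,y\eta\Big).
\end{equation}
It remains to choose $y$.

\medskip\noindent\emph{Case 1: $\kappa\le1/\log m$.}
Take $y=\sqrt m$. Then $\sqrt m\,y\eta=m\eta\le m^{-a}+\kappa$ is small, so Theorem \ref{thm:process} applies. On $\mathcal E$, both $\Delta$ and $mn_y/N$ are at most $C(m^{-a}+\kappa)$, and \eqref{eq:clean} follows from \eqref{eq:p}. By \eqref{eq:center} and \eqref{eq:master}, with probability at least $1-2e^{-t}$,
\[
\|\hmu\|\le r(t)+Cm^{-1/2-a}+C\kappa/\sqrt m.
\]
Finally, $\kappa/\sqrt m=\sqrt\kappa\sqrt{s/N}\le r(t)/\sqrt{\log m}$.

\medskip\noindent\emph{Case 2: $\kappa>1/\log m$.}
Take $y=\sqrt m/\log^2m$. Then $\eta\le2\kappa/m$, and
\[
m^{-a}+\sqrt m\,y\eta\le\frac{3\kappa}{\log^2m}\le\frac C{\log m}.
\]
So Theorem \ref{thm:process} applies and $\Delta$ is small. Use Lemma \ref{lem:count} with $t+1$ in place of $t$, $\delta=\eps/8$ and $\lambda=(1-\delta)(q/2-1)\log m$. With probability at least $1-e^{-t-1}$,
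\[
\frac{mn_y}N\le\frac{\kappa+m/N+Cm^{-\delta(q/2-1)}\log^{2q}m}{(1-\delta)^2(q/2-1)\log m}.
\]
We have $m/N\le\min(\kappa,1)$ and $(1-\eps)/(1-\delta)^2\le1-3\eps/4$. For large $m$ it follows that
\[
\frac{mn_y}N\le\min\Big\{\Big(1-\frac\eps2\Big)b_d,\ \frac{C\kappa}{\log m}\Big\}.
\]
The ratios $m/N$ and $n_y/N\le1/m$ are small, so the first bound and \eqref{eq:p} imply \eqref{eq:clean}. By the second bound, the remainder in \eqref{eq:master} is at most
\[
\frac{C\kappa}{\sqrt m\log m}=\frac{C\sqrt\kappa}{\log m}\sqrt{\frac sN}\le\frac{Cr(t)}{\sqrt{\log m}}.
\]
The total failure probability is at most $(1/3+1+e^{-1})e^{-t}<2e^{-t}$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{Step 1: a change of measure.}
Fix $\lambda\in(b_d,1)$ and $\gamma>0$, and put $\ell=m^{2\gamma}$. Let $e_1$ be the first coordinate vector. Define
\[
B=\{x:|x_1-\ell\sqrt m|\le\sqrt m/\ell\}\quad\text{or}\quad B=\{x:\|x-\ell\sqrt m\,e_1\|\le\sqrt m/\ell\}
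\]
in cases (a) and (b) respectively. Then $P(B)=m^{-q/2+o(1)}\ell^{-A}$, with $A=q+2$ in case (a) and $A=q+2d$ in case (b). Let $Q=(1-\frac\lambda m)P+\frac\lambda mP(\cdot\,|B)$. Since $dQ/dP\le1$ outside $B$,
\[
\KL(Q\|P)\le Q(B)\log\Big(1+\frac\lambda{mP(B)}\Big)=(1+o(1))\frac\lambda m\Big(\frac q2-1+2A\gamma\Big)\log m.
\]
Choose $\lambda$ close to $b_d$ and $\gamma$ small, so that $N\,\KL(Q\|P)\le(1+\eps/2)t_*$ for large $N$. We will find a constant $c_0>0$ such that
\begin{equation}\label{eq:break}
Q^N\big(\sqrt m\dotp{\hmu}{e_1}>c_0\ell\big)\to1.
\end{equation}
By \eqref{eq:change}, the $P^N$-probability of this event then exceeds $2e^{-(1+\eps)t_*}$ for large $N$. As $r(t)=O(\sqrt{\log m/m})$, this proves the theorem.

\medskip\noindent\emph{Step 2: the limiting depth.}
Among $m$ independent draws from $Q$, the number coming from the second component converges in total variation to a Poisson variable $K$ with mean $\lambda$. The projection of each such draw on $u$ equals $\ell\sqrt m\,u_1+o_P(\sqrt m)$, uniformly in $u$. The projections of the other draws obey Lyapunov's central limit theorem, again uniformly in $u$. Let
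\[
W=\ell Ke_1+Z,
\]
where $Z\sim\mathcal N(0,I_d)$ is independent of $K$. The projections of $W$ have uniformly bounded densities. Hence the half-space probabilities of $W$ and of $\sqrt m\,\bar X_J$ under $Q$ differ by $o(1)$, uniformly. Let $D_W$ be the half-space depth for the law of $W$. By \eqref{eq:vc},
\begin{equation}\label{eq:limit}
\sup_x|D_m(x/\sqrt m)-D_W(x)|\to0\quad\text{in $Q^N$-probability}.
\end{equation}

\noindent\emph{Step 3: the deepest points are far from the origin.}
Put $\pi_k=\Prob(K=k)$. If $d=1$, then $\pi_0<1/2$, and $D_W(x)\le\pi_0+o(1)$ uniformly in $x\le\ell/2$. Since $D_m(\hmu)\ge1/2$, \eqref{eq:break} holds with $c_0=1/2$.

Now let $d\ge2$. Then $\pi_1\le\pi_0<2/3$. The half-space through $\ell e_1/2$ with inner normal $u$ has probability $\sum_k\pi_k\Phi(\ell u_1(k-1/2))$. Put $v=\ell|u_1|/2$. If $u_1\ge0$, this probability is at least
\[
\pi_0\Phi(-v)+(1-\pi_0)\Phi(v)\ge\min(1/2,1-\pi_0).
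\]
If $u_1<0$, it is at least $\pi_0\Phi(v)+\pi_1\Phi(-v)\ge(\pi_0+\pi_1)/2$. Both lower bounds exceed $\pi_0/2$. Thus $D_W(\ell e_1/2)\ge\pi_0/2+2\delta$ for some $\delta=\delta(\lambda)>0$.

Next, fix a small $\theta>0$ and take any $x$ with $x_1\le\theta^2\ell$. Choose the sign so that $\pm x_2\ge0$, and consider the half-space $\{w:\pm(w_2-x_2)\ge(w_1-x_1)/(\theta\ell)\}$. Its boundary passes through $x$, and its probability under the law of $W$ is at most
\[
\Prob\Big(Z_2\ge\frac K\theta+\frac{Z_1}{\theta\ell}-\theta\Big)\le\pi_0\Phi(\theta)+\Phi\Big(\theta-\frac1\theta\Big)+o(1).
\]
For small $\theta$ and large $N$, this is at most $\pi_0/2+\delta$. By \eqref{eq:limit}, \eqref{eq:break} holds with $c_0=\theta^2$.\qed

\subsection{Proof of Proposition \ref{prop:limits}}

\textbf{(a)} Let $H$ be the distribution function of $\sqrt m(\bar X_J-\mu)$. For $q\ge3$, take the standard exponential law. The one-term Edgeworth expansion gives $H(0)=\frac12+\frac{1+o(1)}{3\sqrt{2\pi m}}$.

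For $q<3$, take $X=Z+\sqrt m\,\xi$, where $Z$ is standard normal and $\xi$ is an independent Bernoulli variable with mean $m^{-q/2}$. The variance of $X$ tends to one and its $q$-th moment stays bounded. Here $H(0)=\E\Phi(m^{-a}-K)$, where $K$ is binomial with parameters $m$ and $m^{-q/2}$. The terms $K=0$ and $K=1$ give
\[
H(0)\ge\frac12+m^{-a}\Big(\frac1{\sqrt{2\pi}}-\frac12+\Phi(-1)+o(1)\Big),
\]
and the constant in parentheses is larger than $0.05$.

In both cases $H$ has a density bounded uniformly in $m$. Hence $H(-cm^{-a})\ge\frac12+cm^{-a}$ for some $c>0$ and all large $m$. By assumption, $\sqrt{m/N}=o(m^{-a})$. By \eqref{eq:vc}, with probability tending to one, more than half of the subsample means are at most $\mu-cm^{-1/2-a}$. The same bound then holds for $\hmu$.

\medskip\noindent\textbf{(b)} Put $b=\log2$ and $h(\lambda',\lambda)=\lambda'\log(\lambda'/\lambda)-\lambda'+\lambda$. We first check that
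\begin{equation}\label{eq:calc}
\varphi(\lambda):=\frac{(1-\lambda)^2}{8\lambda}-h(b,\lambda)>0\quad\text{for }0<\lambda\le b.
\end{equation}
We have $8\lambda^2\varphi'(\lambda)=-7\lambda^2+8b\lambda-1$. The minimum of $\varphi$ is therefore attained at the smaller root $0.2776\ldots$ of this polynomial or at $b$. The values there are $0.0162\ldots$ and $0.0169\ldots$, which proves \eqref{eq:calc}.

Let $P$ and $Q$ be Bernoulli laws with means $\lambda/m$ and $\lambda'/m$, where $0<\lambda<1$ and $\lambda'\in(b,1]$ is fixed. By \eqref{eq:vc}, the fraction of subsample means equal to zero tends to $e^{-\lambda'}<1/2$ in $Q^N$-probability. Thus $A=\{\hmu\ge1/m\}$ satisfies $Q^N(A)\to1$. On $A$, the standardized error with respect to $P$ is at least $(1-\lambda)/\sqrt{\lambda m}$. Since $m\,\KL(Q\|P)\le h(\lambda',\lambda)+o(1)$, inequality \eqref{eq:change} gives
\[
\log\frac1{P^N(A)}\le(1+o(1))\frac Nm\big(h(\lambda',\lambda)+o(1)\big).
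\]
It is enough to consider subsequences along which $\kappa=mt/N$ has a limit $\kappa_0\in[0,\infty]$. Note that $\sqrt m\,r(t)=\sqrt{2\kappa}+o(1)$.

If $\kappa_0=0$, take $\lambda=\lambda'=3/4$. Then $P^N(A)\to1$, and the error on $A$ is much larger than $r(t)$. If $\kappa_0=\infty$, take $\lambda'=1$ and $\lambda=\kappa^{-2}$. Then $h(\lambda',\lambda)=o(\kappa)$ and $(1-\lambda)/\sqrt\lambda\gg\sqrt\kappa$. In the remaining case, let $\lambda_0\in(0,b)$ solve $h(b,\lambda_0)=\kappa_0$. By \eqref{eq:calc}, we can take $\lambda$ slightly above $\lambda_0$, and then $\lambda'$ slightly above $b$, so that $h(\lambda',\lambda)<\kappa_0$ and $(1-\lambda)^2/\lambda>8\kappa_0$. In all three cases, for large $N$, we have $P^N(A)>e^{-t}$ and the error on $A$ exceeds $2r(t)$.\qed

\subsection{Proof of Theorem \ref{thm:multi}}

Let $c_1\le1/4$ be a small constant. Let $M$ be the largest number of the form $2^km_0$ such that $\kappa:=Ms/N\le c_1/\log M$. It exists if the constant in the theorem is at least $1/c_1$, and $M\le N/4$.

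For each order $m=2^{-j}M\ge m_0$, apply Theorem \ref{thm:process} with $y=\sqrt m$ and with $t+j$ in place of $t$. The corresponding parameter $\eta_m=m^{-q/2}+(s+j)/N$ satisfies
\[
m\eta_m\le m^{-a}+(1+j)2^{-j}\kappa\le m^{-a}+\kappa.
\]
So the theorem applies if $m_0$ is large and $c_1$ is small. Write $\zeta_m=z_{\sqrt m}$. With probability at least $1-e^{-t}-\sum_{j\ge0}e^{-t-j}/3\ge1-2e^{-t}$, all the resulting events $\mathcal E$ occur and
\begin{equation}\label{eq:top}
\|\zeta_M\|\le r(t)+C\sqrt M\,\eta_M.
\end{equation}
We work on this event.

The centers of different orders are close to each other. Indeed, $|G_{\sqrt{2m}}-G_{\sqrt m}|\le\sqrt m\,n_{\sqrt m}/N$, so for $m<M$,
\[
\|\zeta_{2m}-\zeta_m\|\le\Lambda_{\sqrt m}+\Lambda_{\sqrt{2m}}+\frac{\sqrt m\,n_{\sqrt m}}N\le C\big(\sqrt m\,\eta_m+\sqrt{2m}\,\eta_{2m}\big).
\]
Moreover, $\sqrt m\,\eta_m\le m^{-1/2-a}+(1+j)2^{-j/2}\kappa/\sqrt M$. Summing over the orders between $m$ and $M$ gives
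\[
\sqrt m\,\|\zeta_M-\zeta_m\|\le C(m^{-a}+\kappa).
\]
At order $m$, the quantities $1-p$ and $\Delta$ obey the same bound. The left inequality in \eqref{eq:depth} therefore gives
\[
D_m(\zeta_M)\ge\frac12-C_1(m^{-a}+\kappa),
\]
where $C_1$ does not depend on $c_1$ or $m_0$. Choose $c_1\le1/(2C_1)$, and take $m_0$ so large that $C_1m^{-a}\le1/(2\log m)$ for all $m\ge m_0$. Then $\zeta_M\in R_m$ for every order $m=2^{-j}M\ge m_0$. By the definition of $\tmu$, it follows that $\tmu\in R_M$.

Put $w=\sqrt M\|\tmu-\zeta_M\|$. The right inequality in \eqref{eq:depth} at order $M$ now gives $\Phi(w/C)\le\frac12+C/\log M$, and hence $w\le C/\log M$. Together with \eqref{eq:top},
\[
\|\tmu\|\le r(t)+\frac C{\sqrt M\log M}.
\]
By the maximality of $M$, we have $2M\log(2M)>c_1N/s$. Hence $(M\log M)^{-1/2}\le C\sqrt{s/N}\le Cr(t)$ and $\log M\ge c\log(N/s)$. This completes the proof.\qed

\end{document}
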